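# Win together: Which varieties of objectives keep population games decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated game for populations, a coalition of unknown size fixes one sequence of moves, which must win for every size. Bertrand, Bouyer, Lapointe and Mascle showed that the existence of such a strategy is PSPACE-complete for a reachability objective. We ask what makes this objective decidable, and answer for all varieties of finite monoids. The problem is decidable for every ω-regular objective recognised in a variety if and only if all monoids of the variety are unions of groups. For each fixed objective it is then in EXPSPACE, and it is in PSPACE if the monoids are moreover orthodox with nilpotent subgroups. Every variety that does not consist of groups alone has a fixed objective attaining the corresponding bound. We also show that the pointwise product of a finite monoid generates a regular language from every regular language exactly when the monoid is a union of groups.

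## 1 Introduction

**Repeated games for populations.** In the model of Bertrand, Bouyer, Lapointe and Mascle [2], a move is an infinite path in a labelled automaton. The label of its $N$-th transition is the outcome of the round when there are $N$ players. A strategy is a sequence of moves, and it wins if every population size meets a good outcome before any bad one. They prove that deciding the existence of a winning strategy is PSPACE-complete. The model is related to concurrent parameterized games [3], but its strategies do not observe the play. We keep this convention.

**Grids and objectives.** A strategy is thus an infinite grid. The automaton constrains its rows, and the objective constrains its columns. Such problems tend to be undecidable: for finite grids, Fenner [7] obtains undecidability with a fixed regular column language. The algorithm of [2] compresses a part of the grid into a *frontier*, which lists pairs of states in order of first appearance. This suits an objective that depends only on which outcome comes first. It leaves unexplained whether reachability is an isolated case, and which other objectives can be handled.

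**Objectives and monoids.** We classify ω-regular objectives by the finite monoids that recognise them [12]. A *variety* $\mathbf V$ is a class of finite monoids closed under submonoids, quotients and finite products. A *$\mathbf V$-objective* is an objective recognised by a monoid in $\mathbf V$.

A finite monoid is *completely regular* if it is a union of groups. Equivalently, it satisfies $m^{k+1}=m$ for some $k\ge1$. In game terms, playing a block of rounds $k+1$ times has the same effect as playing it once. We call a completely regular monoid *mild* if it is *orthodox* (products of idempotents are idempotent) and all its subgroups are nilpotent.

**Contributions.** For a fixed objective $W$, the problem $\mathrm{Together}(W)$ asks whether a given labelled automaton admits a winning strategy. Our main result is a trichotomy.

**Theorem 1.** *Let $\mathbf V$ be a variety that does not consist of groups alone.*

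1. *If all monoids of $\mathbf V$ are mild, then $\mathrm{Together}(W)$ is in PSPACE for every $\mathbf V$-objective $W$, and PSPACE-complete for some.*
2. *If all are completely regular but some is not mild, then $\mathrm{Together}(W)$ is in EXPSPACE for every $\mathbf V$-objective $W$, and EXPSPACE-complete for some.*
3. *If some is not completely regular, then $\mathrm{Together}(W)$ is undecidable for some $\mathbf V$-objective $W$.*

The excluded varieties recognise only trivial objectives. The upper bound of [2] is item 1 for a three-element monoid. That item also covers all Boolean combinations of constrained reachability, Muller and modular counting conditions.

The upper bounds have two ingredients. The first is a gluing property: two pieces of grid with equivalent boundaries can be padded, without changing their effect, until the boundaries are equal. The second is a normal form for winning strategies, which we call a *wave*. Cutting the grid into slices and applying Ramsey's theorem are ideas from [2]. The gluing property also yields a result on finite words.

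**Theorem 2.** *Let $M$ be a finite monoid. For $L\subseteq M^+$, let $L^\odot$ be the closure of $L$ under letter-by-letter products of words of equal length. Then $L^\odot$ is regular for every regular $L$ if and only if $M$ is completely regular.*

Several algebraic tools are borrowed. Our congruences use the prefix–suffix recursion of Green and Rees [8] and Kaďourek and Polák [10]. The gluing property is a form of weak preservation of pullbacks, studied for free algebras in [4, 9]. The line between items 1 and 2 already appears in Dolinka's work on free spectra [6], and the EXPSPACE lower bound uses known constructions of programs over monoids [1, 15]. Pointwise closures of explicitly listed tuples are the subject of the subpower membership problem [5].

## 2 Repeated games with ω-regular objectives

### 2.1 Notations

The *content* $\mathrm{ct}(x)$ of a word is its set of letters. A *renaming* is a letter-to-letter morphism. For words $u,v$ of equal length over a monoid, $u\odot v$ is their pointwise product. We write $k$ for a positive integer such that $m^{k+1}=m$ holds in the completely regular monoids at hand.

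We use Green's relations $\mathcal J,\mathcal R,\mathcal L$. In a finite monoid, $st\mathrel{\mathcal J}s$ implies $st\mathrel{\mathcal R}s$, and dually. The following is classical [13].

**Fact 3.** *Let $M$ be a finite completely regular monoid.*

1. *The relation $\mathcal J$ is a congruence, and $M/\mathcal J$ is a semilattice. So for a morphism $\theta:X^*\to M$, the $\mathcal J$-class of $\theta(x)$ depends only on $\mathrm{ct}(x)$.*
2. *Each $\mathcal J$-class is a semigroup $I\times G\times\Lambda$, with $G$ a group and $(i,g,\lambda)(j,h,\mu)=(i,gP_{\lambda j}h,\mu)$. The first and last coordinates give the $\mathcal R$- and $\mathcal L$-classes. One can normalise $P$ so that $P_{1j}=P_{\lambda1}=1$.*
3. *$M$ is orthodox if and only if all entries of all these normalised matrices are $1$.*

### 2.2 Description of the setting

Fix a finite set $C$ of *outcomes*. A *labelled automaton* has a finite set $Q$ of states, an initial state $q_{\rm init}$, and transitions labelled in $C$. Giving each transition its own action makes it deterministic, so we leave actions implicit. A *move* is an infinite path from $q_{\rm init}$, and a *strategy* is an infinite sequence of moves. Its $N$-th *column* is the word of $C^\omega$ formed by the labels of the $N$-th transitions of these moves. A strategy is *winning* for an *objective* $W\subseteq C^\omega$ if all its columns belong to $W$.

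> $\mathrm{Together}(W)$
> **Input:** A labelled automaton.
> **Question:** Does it have a winning strategy for $W$?

A morphism $\varphi:C^*\to M$ into a finite monoid *recognises* $W$ if, for all nonempty words $u_i,v_i$ with $\varphi(u_i)=\varphi(v_i)$,
$$u_0u_1\cdots\in W\iff v_0v_1\cdots\in W.$$
The objectives recognised in this way are exactly the ω-regular ones [12]. We set
$$\mathrm{Acc}=\{(\varphi(u),\varphi(v)) : u,v\in C^+,\ uv^\omega\in W\}.$$
If the $u_i$ are nonempty, $\varphi(u_0)=s$, and $\varphi(u_i)=e$ for all $i\geq1$, then $u_0u_1\cdots\in W$ if and only if $(s,e)\in\mathrm{Acc}$.

## 3 Playing with other objectives

**Example 4.** The objective of [2] is recognised by the monoid $\{1,\mathsf{good},\mathsf{bad}\}$, in which $st=s$ whenever $s\ne1$. Muller conditions are recognised by $(2^C,\cup)$. The condition "the number of $a$'s is finite and odd" is recognised by $2^C\times\mathbb Z/2\mathbb Z$. These monoids are mild, and so are their products.

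**Example 5.** Take outcomes $a$, $b$ and a neutral one. Require that erasing the neutral outcomes leaves a finite word with an odd number of factors $ab$. A recognising monoid records the first letter, the last letter and this parity. It is completely regular. It is not orthodox, because $a$ and $b$ are idempotent and $ab$ is not. So this objective is decidable, and the variety generated by its monoid falls under item 2.

**Example 6.** Frontiers do not suffice for counting. Consider a path $q_0\to q_1\to q_2$ with both transitions labelled $a$. One copy of the first transition and two copies of the second have matching frontiers, but they produce different parities. No sequence of copies of the whole path does so.

## 4 Deciding how populations win

In this section, $W$ is recognised by $\varphi:C^*\to M$ with $M$ completely regular, and the automaton is fixed.

### 4.1 Slices and summaries

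A *slice* of length $\ell\in\mathbb N_{>0}\cup\{\omega\}$ is a nonempty finite sequence of paths of length $\ell$. Its *left boundary* is the word of their first states. If $\ell$ is finite, its *right boundary* is the word of their last states. Its *value* is the word of $M^\ell$ whose $n$-th letter is the image under $\varphi$ of the labels of the $n$-th transitions, read in order.

**Definition 7.** A *summary* for $M$ is a family of congruences $\approx$, one on $X^*$ for each finite alphabet $X$, with three properties.

- **(S1)** Each has finite index, and renamings preserve $\approx$.
- **(S2)** If $x\approx y$, then $\mathrm{ct}(x)=\mathrm{ct}(y)$, and $\theta(x)=\theta(y)$ for every morphism $\theta:X^*\to M$.
- **(S3)** If $\alpha:X^*\to Z^*$ and $\beta:Y^*\to Z^*$ are renamings and $\alpha(u)\approx\beta(v)$, then there are $u'\approx u$ and $v'\approx v$ with $\alpha(u')=\beta(v')$.

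**Lemma 8 (Gluing).** *Let $\approx$ be a summary. Let $P,P'$ be slices, with $P$ of finite length, such that the right boundary of $P$ is equivalent to the left boundary of $P'$. Then some slice has value $\mathrm{val}(P)\mathrm{val}(P')$. Its left boundary is equivalent to that of $P$ and, if $P'$ has finite length, its right boundary is equivalent to that of $P'$.*

*Proof.* View a slice as a word over the finite set of its paths. Taking a boundary is then a renaming, and taking a letter of the value is a morphism into $M$. By (S1) and (S2), equivalent slices have equivalent boundaries and the same value. By (S3), we may replace $P$ and $P'$ with equivalent slices whose adjacent boundaries are equal. We then concatenate them path by path. ∎

### 4.2 Completely regular monoids have summaries

Let $H$ be a finite completely regular monoid. Write $x\sim y$ if $\mathrm{ct}(x)=\mathrm{ct}(y)$ and every morphism $X^*\to H$ agrees on $x$ and $y$.

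For $B\subseteq X$, let $L_B(x)$ and $R_B(x)$ be the longest prefix and the longest suffix of $x$ in $B^*$. A *cut* of length $d\ge0$ is a composition of $d$ such maps. We define:

- $x\equiv y$ if $\kappa(x)\sim\kappa(y)$ for every cut $\kappa$;
- $\equiv^L_0$ and $\equiv^R_0$ are both $\sim$;
- $x\equiv^L_{d+1}y$ if $L_B(x)\equiv^R_dL_B(y)$ for every $B$, and $\equiv^R_{d+1}$ is defined symmetrically.

Since $L_X$ and $R_X$ are the identity, $\equiv^L_{d+1}$ refines $\equiv^R_d$, and symmetrically. For the same reason, $x\equiv^L_{2d}y$ implies $\kappa(x)\sim\kappa(y)$ for all cuts of length at most $d$. For trivial $H$, a class of $\equiv^L_1$ is an order of first appearance, as in the frontiers of [2].

The next lemma is proved in Appendix A.

**Lemma 9.**

1. *All these relations are congruences of finite index, refine $\sim$, and are preserved by renamings. Over $r$ letters, $\equiv$ equals $\equiv^L_{2r}$.*
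2. *If $x\sim y$ have a common prefix and a common suffix, both of content $\mathrm{ct}(x)$, then $x\equiv y$. In particular $x^{k+1}\equiv x$.*
3. *If $w_1\sim\dots\sim w_k$ and $\mathrm{ct}(w_1)\subseteq\mathrm{ct}(p)$, then $pw_1pw_2\cdots pw_kp\equiv p$.*

**Proposition 10.** *The relation $\equiv$ is a summary for $H$.*

*Proof.* Only (S3) remains. Let $x=\alpha(u)$ and $y=\beta(v)$, with $x\equiv y$. We use induction on the size of $D=\mathrm{ct}(x)=\mathrm{ct}(y)$. The case $D=\emptyset$ is trivial.

*Aligning the ends.* Write $u=u_0au_1$, where $\alpha(u_0a)$ is the shortest prefix of $x$ with content $D$. Set $B=D\setminus\{\alpha(a)\}$, so that $\alpha(u_0)=L_B(x)$. Then $v=v_0bv_1$, with $\beta(v_0)=L_B(y)\equiv L_B(x)$ and $\beta(b)=\alpha(a)$.

Apply the induction hypothesis to $u_0$ and $v_0$, and substitute the results into $u$ and $v$. This gives $\hat u\equiv u$ and $\hat v\equiv v$ whose images have a common prefix of content $D$. Symmetrically, there are $\check u\equiv u$ and $\check v\equiv v$ whose images have a common suffix of content $D$. Replace $u$ with $\hat u\check u^k\equiv u$, and $v$ with $\hat v\check v^k\equiv v$. We may therefore assume that $x$ and $y$ have a common prefix $p$ and a common suffix $s$, both of content $D$.

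*Aligning the middle.* We pad both $u$ and $v$ so that their image becomes $y^{2k}x^{2k+1}$.

Let $\tilde p$ be the prefix of $u$ with $\alpha(\tilde p)=p$. Choose a renaming $\iota$ that sends each letter of $D$ to one of its $\alpha$-preimages in $\mathrm{ct}(\tilde p)$. Write $y=py'$, and put
$$z_1=\dots=z_{k-1}=y'y,\qquad z_k=y'yx^{2k}.$$
These words are $\sim$-equivalent, since $yx^{2k}\sim y^{2k+1}\sim y$. By Lemma 9(3), the word
$$u'=\tilde p\,\iota(z_1)\cdots\tilde p\,\iota(z_k)\,u$$
satisfies $u'\equiv u$. Its image is $(y^2)^{k-1}\,y^2x^{2k}\,x=y^{2k}x^{2k+1}$.

Let $\tilde s$ be the suffix of $v$ with $\beta(\tilde s)=s$. Choose $\iota'$ sending each letter of $D$ to a $\beta$-preimage in $\mathrm{ct}(\tilde s)$. Write $x=x's$, and put
$$z'_1=y^{2k-1}x^2x',\qquad z'_2=\dots=z'_k=xx'.$$
These words are again $\sim$-equivalent, so the word
$$v'=v\,\iota'(z'_1)\,\tilde s\cdots\iota'(z'_k)\,\tilde s$$
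satisfies $v'\equiv v$. Its image is $y\,y^{2k-1}x^3\,(x^2)^{k-1}=y^{2k}x^{2k+1}$. ∎

For mild monoids, we can bound the length of the cuts and take a group for $H$. The proof is in Appendix B.

**Proposition 11.** *Let $M$ be orthodox and completely regular, and let $H$ be a finite group in which every subgroup of $M$ embeds. Then $\equiv^L_{2|M|}$, defined from $H$, is a summary for $M$.*

### 4.3 Using summaries to decide the existence of winning strategies

Fix a summary for $M$. For classes $\mathbf x,\mathbf y$ of nonempty words over $Q$, we define three sets of values of slices of finite length:

- $S(\mathbf x,\mathbf y)$ comes from the slices with left boundary in $\mathbf x$ and right boundary in $\mathbf y$;
- $\mathrm{Init}(\mathbf x)$ comes from those whose paths all start in $q_{\rm init}$ and whose right boundary is in $\mathbf x$;
- $\mathrm{Loop}(\mathbf x)$ comes from those whose two boundaries are the *same word* of $\mathbf x$.

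**Definition 12.** A *wave* consists of classes $\mathbf x,\mathbf y,\mathbf z,\mathbf w$, words $f_1,f_2,f_3\in M^+$ of a common length, and words $g_1,\dots,g_5\in M^+$ of a common length, such that:

1. $f_1\in\mathrm{Init}(\mathbf x)$, $f_2\in\mathrm{Init}(\mathbf y)$ and $f_3\in\mathrm{Init}(\mathbf w)$;
2. $g_1\in\mathrm{Loop}(\mathbf x)$, $g_2\in\mathrm{Loop}(\mathbf z)$, $g_3\in S(\mathbf y,\mathbf z)$, $g_4\in S(\mathbf w,\mathbf y)$ and $g_5\in S(\mathbf w,\mathbf w)$;
3. $g_1\odot g_2=g_1$, and both $(f_1\odot f_2,\,f_3)$ and $(g_1\odot g_3\odot g_4,\,g_5)$ belong to $\mathrm{Acc}$ at every position.

A wave describes the following strategy. Each line is a finite sequence of moves, and each block is an interval of population sizes.

| phase | block 0 | block 1 | block 2 | block 3 | block 4 | … |
|---|---|---|---|---|---|---|
| 0 | $f_1$ | $g_1$ | $g_1$ | $g_1$ | $g_1$ | … |
| 1 | $f_2$ | $g_3$ | $g_2$ | $g_2$ | $g_2$ | … |
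| 2 | $f_3$ | $g_4$ | $g_3$ | $g_2$ | $g_2$ | … |
| 3 | $f_3$ | $g_5$ | $g_4$ | $g_3$ | $g_2$ | … |
| 4 | $f_3$ | $g_5$ | $g_5$ | $g_4$ | $g_3$ | … |

**Theorem 13.** *If $M$ is completely regular, a winning strategy exists if and only if a wave exists.*

*Proof.* **From a wave to a strategy.** The paths of a slice with equal boundaries are cycles. Repeating them forever gives slices of values $g_1^\omega$ and $g_2^\omega$, with left boundaries in $\mathbf x$ and $\mathbf z$. Finitely many applications of Lemma 8 then give each of the slices of values
$$f_1g_1^\omega,\qquad f_2g_3g_2^\omega,\qquad f_3g_5^{\,i-2}g_4g_3g_2^\omega\quad(i\ge2).$$
Equivalent boundaries have the same content, so all paths of these slices start in $q_{\rm init}$. Play the slices in order.

Block $0$ receives $f_1,f_2,f_3,f_3,\dots$ Block $j\ge1$ receives $g_1$, then $j-1$ times $g_2$, then $g_3,g_4,g_5,g_5,\dots$ By condition 3, every column is in $W$.

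**From a strategy to a wave.** Let $\sigma$ be winning. Write $\sigma[a,b\mid c,d]$ for the slice formed by transitions $c+1,\dots,d$ of moves $a+1,\dots,b$. Write $\partial(a,b\mid c)$ for the word of states that these moves reach after $c$ transitions.

Colour each set $\{a<b<c<d\}\subseteq\mathbb N_{>0}$ by the classes of
$$\partial(a,b\mid c),\qquad\partial(a,c\mid b),\qquad\partial(b,c\mid a),$$
and by the truth values of
$$\partial(0,a\mid b)=\partial(0,a\mid c),\tag{1}$$
$$\mathrm{val}\,\sigma[b,c\mid0,a]=\mathrm{val}\,\sigma[c,d\mid0,a].\tag{2}$$
Ramsey's theorem [14] gives an infinite monochromatic set $I$. Call its three classes $\mathbf z,\mathbf y,\mathbf w$, in this order.

For $a=\min I$, the terms in (1) and (2) range over finite sets. The pigeonhole principle gives a true instance of (1) in $I$, and Ramsey's theorem for pairs gives a true instance of (2). Hence both hold throughout $I$. Also $\mathbf z\mathbf z=\mathbf z$, because $\partial(a,b\mid d)\,\partial(b,c\mid d)=\partial(a,c\mid d)$.

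Choose $t_1<t_2<n<t_3<n'<t_4<t_5<t_6<\cdots$ in $I$, and let $\mathbf x$ be the class of $\partial(0,t_2\mid n)$. Take the values of the following slices:
$$\begin{aligned}
&f_1:\sigma[0,t_2\mid0,n], &&f_2:\sigma[t_2,t_3\mid0,n], &&f_3:\sigma[t_3,t_4\mid0,n],\\
&g_1:\sigma[0,t_2\mid n,n'], &&g_3:\sigma[t_2,t_3\mid n,n'], &&g_4:\sigma[t_3,t_4\mid n,n'],\\
&g_5:\sigma[t_4,t_5\mid n,n'].
\end{aligned}$$
Their boundaries lie in the required classes by the choice of $I$, and the slice defining $g_1$ has equal boundaries by (1).

The last paths of that slice form $\sigma[t_1,t_2\mid n,n']$, which has equal boundaries in $\mathbf z$. Let $h$ be the value of this smaller slice, and let $g_2$ be the value of $k$ copies of it played in succession. Then $g_2\in\mathrm{Loop}(\mathbf z)$, since $\mathbf z^k=\mathbf z$. Moreover $g_1$ has the form $h'\odot h$, so the identity $m^{k+1}=m$ gives $g_1\odot g_2=g_1$.

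Finally, by (2), $\sigma[t_i,t_{i+1}\mid0,n]$ has value $f_3$ for all $i\ge3$, and $\sigma[t_i,t_{i+1}\mid n,n']$ has value $g_5$ for all $i\ge4$. As $\sigma$ is winning, the two acceptance conditions hold. ∎

## 5 The complexity of Together

### 5.1 Complexity upper bounds

We first need short representations of classes. Appendix C proves the following.

**Lemma 14.** *Over $r$ letters, the classes of the summary $\equiv$ with $H=M$ have canonical codes of size $2^{O(r\log r+r\log|M|)}$. A fixed mild monoid has a summary with canonical codes of size polynomial in $r$. In both cases, the code of a letter, and the code of a product from those of its factors, are computable in space polynomial in the size bound.*

**Proposition 15.** *If $W$ is recognised by a completely regular monoid $M$, then $\mathrm{Together}(W)$ is in EXPSPACE, even when $M$, $\varphi$ and $\mathrm{Acc}$ are part of the input. If $W$ is fixed and $M$ is mild, it is in PSPACE.*

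*Proof.* Define a finite automaton $\mathcal N$ over the alphabet $M$. Its states are the classes of $Q^+$, and it has a transition $\mathbf x\xrightarrow{m}\mathbf y$ whenever $m\in S(\mathbf x,\mathbf y)$. By Lemma 8, $S(\mathbf x,\mathbf y)$ is the set of nonempty words that label a path from $\mathbf x$ to $\mathbf y$ in $\mathcal N$. The set $\mathrm{Init}(\mathbf x)$ is obtained by starting from the classes of content $\{q_{\rm init}\}$.

For loops, use the labelled automaton on $Q\times Q$ that keeps its first component fixed and simulates the original one on the second. Let $S'$ denote its sets of values, and let $\Delta$ be the renaming $q\mapsto(q,q)$. Then
$$\mathrm{Loop}(\mathbf x)=S'(\Delta\mathbf x,\Delta\mathbf x).$$
Indeed, a sequence of cycles lifts to such a slice. Conversely, by (S2), both boundaries of such a slice contain only diagonal pairs, so each of its paths is a cycle.

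We now guess a wave. First guess representatives of its four classes letter by letter, storing only their codes and those of their images under $\Delta$. Then guess the $f_i$ in parallel, and afterwards the $g_i$, one position at a time. Along the way, simulate the automata above and check condition 3.

To take a transition of $\mathcal N$, guess a nonempty sequence of transitions of the labelled automaton, one at a time. Store only the codes of its two boundaries and the image of its labels in $M$. The same applies to the automaton on $Q\times Q$.

The space used is polynomial in the input and in the size of codes over $|Q|^2$ letters. Theorem 13, Lemma 14 and Savitch's theorem conclude the proof. ∎

*Proof of Theorem 2.* Let $M$ be completely regular. View an automaton for $L$ as a labelled automaton with $C=M$. Then $L^\odot$ is the union of the sets $S(\mathbf x,\mathbf y)$ where $\mathbf x$ uses only initial states and $\mathbf y$ only final states. It is therefore recognised by $\mathcal N$.

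Otherwise, some $m\in M$ satisfies $m^j\ne m$ for all $j\ge2$, and hence $m^j\neq1$ for all $j\ge1$. Let $L$ consist of the words with one $m$ at an odd position, one $m$ at an even position, and $1$ elsewhere. Counting occurrences gives
$$L^\odot\cap(m1)^*(1m)^*=\{(m1)^p(1m)^p:p\ge1\},$$
which is not regular. ∎

### 5.2 Complexity lower bounds

Assume that $\mathbf V$ contains a monoid that is not a group. That monoid has an idempotent $e\ne1$. Taking powers of the submonoid $\{1,e\}$ shows that $\mathbf V$ contains $(2^C,\cup)$ for every finite $C$.

The three reductions share one mechanism. An outcome carries a *letter* from a fixed alphabet $\Theta$, a Boolean *flag*, and possibly an *extra* component. The *base condition* requires that all outcomes of a column carry the same letter, and that at least one raises the flag. It is recognised by $2^C$.

Let $D_1,\dots,D_m$ be deterministic automata over $\Theta$ with partial transition functions. Say that $D_j$ *allows* an infinite word if it has a run on it. The *checker* $j$ is a component of the labelled automaton whose paths spell the words allowed by $D_j$. It raises the flag exactly at position $j$ and at all positions greater than $m$, and its extra component is trivial. Other components never raise the flag. This gives the following property.

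> **(∗)** All columns of a strategy satisfy the base condition if and only if all its moves spell the same word and each checker is used. In that case, the word is allowed by every $D_j$.

**Proposition 16.** *If $\mathbf V$ contains a monoid that is not completely regular, then $\mathrm{Together}(W)$ is undecidable for some $\mathbf V$-objective $W$.*

*Proof.* Take $m$ as in the proof of Theorem 2. The submonoid that it generates maps onto the monoid $T=\{0,1,{\geq}2\}$ of truncated addition. So $T\in\mathbf V$.

Let $\Theta=\{\mathsf{inc}_i,\mathsf{dec}_i,\mathsf{zero}_i:i=1,2\}$, and let the extra component be a Boolean *mark*. The objective $W$ is the base condition together with this requirement: if the letter is an increment or a decrement, exactly one outcome is marked. It is recognised by $2^C\times T$.

We reduce from non-termination of deterministic two-counter machines started at zero [11]. One checker follows the control graph of the machine, in which the halting state has no successor. For each counter $i$, we add a *token* component, which spells arbitrary letters subject to three rules:

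- It starts asleep, and may wake up on a letter $\mathsf{inc}_i$, marking that position.
- While awake, it cannot spell $\mathsf{zero}_i$.
- While awake, it may retire for good on a letter $\mathsf{dec}_i$, marking that position.

It marks no other position.

In a winning strategy, all moves spell one word $\rho$ that follows the control graph. By induction on $N$, the number of awake $i$-tokens after $N$ letters is the number of $\mathsf{inc}_i$ minus the number of $\mathsf{dec}_i$ among these letters. This difference is therefore nonnegative, and it is zero at each $\mathsf{zero}_i$. So $\rho$ is an infinite run of the machine.

Conversely, given an infinite run, match each decrement with an earlier unmatched increment of the same counter. Play one token for each increment, retiring at the matching decrement if there is one. Interleave these moves with infinitely many copies of the checker. This strategy is winning. ∎

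For the other two bounds, fix an alphabet $\Gamma$ with a blank symbol and a partial function $F:\Gamma^3\to\Gamma$. Given $w\in\Gamma^n$ and a width $s\ge n$, let $K_0$ be $w$ padded with blanks to length $s$. Set
$$K_{t+1}[a]=F(K_t[a-1],K_t[a],K_t[a+1]),$$
where cells outside the configuration are blank. Say that $w$ *survives* if all $K_t$ are defined.

There is a fixed $F$ for which survival is PSPACE-hard in width $n$, and one for which it is EXPSPACE-hard in width $2^n$. This is the usual simulation of a deterministic one-tape machine for a complete language, in which $F$ is undefined on the rejecting state and the accepting state loops.

**Proposition 17.** *For some $\Theta$, the base condition alone gives a PSPACE-hard problem.*

*Proof.* Take $\Theta=\Gamma$, and divide words into lines of length $n$. The automaton $D_j$ checks that letter $j$ of the first line is $w[j]$. It also checks that letter $j$ of each later line is obtained by $F$ from the preceding line. It has $O(n)$ states. Some word is allowed by all the $D_j$ exactly when $w$ survives in width $n$. Now apply (∗). ∎

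A *program* over $M$ on $n$ bits is a sequence of *instructions* $(j,m_0,m_1)$, with $1\le j\le n$ and $m_0,m_1\in M$. On input $a\in\{0,1\}^n$, such an instruction yields $m_{a_j}$, and the program yields the product of these elements. The next lemma is in the spirit of [1, 15], and is proved in Appendix D.

**Lemma 18.** *Let $M$ be completely regular and not mild. There are $c\neq e$ in $M$ such that, for every $n\geq1$ and $A\subseteq\{0,1\}^n$, some program yields $c$ on $A$ and $e$ outside $A$.*

**Proposition 19.** *If $\mathbf V$ contains a completely regular monoid that is not mild, then $\mathrm{Together}(W)$ is EXPSPACE-hard for some $\mathbf V$-objective $W$.*

The checkers force all moves to spell a sequence of configurations of width $2^n$, with an address attached to each cell. Each remaining move executes one instruction on all the addresses of two consecutive configurations. Together, these moves can copy any configuration to the next line. Appendix E gives the construction.

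Theorem 1 follows from Propositions 15, 16, 17 and 19.

## 6 Conclusion and discussion

At the level of varieties, population games are decidable exactly when each block of rounds can be repeated some fixed number of additional times without effect. Reachability is one instance of this principle.

Our upper bounds apply to individual objectives, whereas our lower bounds choose an objective within a variety. We do not classify individual objectives. For example, "at least two good outcomes" has no completely regular recogniser. It is nevertheless decidable: playing each move twice reduces it to "at least one good outcome". A finer classification would have to account for such monotone objectives, and varieties of ordered monoids are a natural setting for it.

## A Proof of Lemma 9

(1) The relation $\sim$ is a congruence of finite index and is preserved by renamings. These properties pass to $\equiv^L_d$ and $\equiv^R_d$ by induction on $d$. The induction uses the following identities and their mirror images:
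$$L_B(xy)=\begin{cases}x\,L_B(y)&\text{if }\mathrm{ct}(x)\subseteq B,\\ L_B(x)&\text{otherwise,}\end{cases}\qquad L_B(\alpha(x))=\alpha(L_{\alpha^{-1}(B)}(x)).$$
All the relations refine $\sim$, and $\equiv$ refines each of them.

Now let $x\equiv^L_{2r}y$ over $r$ letters, and apply a cut to $x$ step by step. Each step either changes nothing or strictly decreases the content, so at most $r$ steps are effective. Whether a step is effective depends only on the current content. That content is the same for $x$ and $y$ after any cut of length at most $r$. Hence the same steps are effective on both words, and the results are $\sim$-equivalent.

(2) If $B\supseteq\mathrm{ct}(x)$, then $L_B$ and $R_B$ leave both words unchanged. Otherwise $L_B(x)=L_B(y)$ and $R_B(x)=R_B(y)$. So every cut either leaves the pair unchanged or makes its two words equal.

(3) Let $\theta$ be a morphism into $H$, and set $s=\theta(p)$ and $t=\theta(w_1)$. By Fact 3, $st\mathrel{\mathcal J}s$, so $s=stt'$ for some $t'$. Then $(st)^ks=(st)^{k+1}t'=s$. The two words in the statement are therefore $\sim$-equivalent, and (2) applies. ∎

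## B Proof of Proposition 11

Property (S1) and equality of contents follow from Lemma 9.

**Property (S2).** Fix $\theta:X^*\to M$. We prove the following claim by induction on $n$.

> *Suppose that $\kappa(u)\sim\kappa(v)$ for all cuts of length at most $n$, and that at most $n$ $\mathcal J$-classes lie strictly above the class $J$ of $\theta(u)$. Then $\theta(u)=\theta(v)$.*

The contents agree, so $\theta(v)\in J$. Let $e\in J$ be idempotent, and let $G_e$ be its maximal subgroup. By Fact 3, an element $m\in J$ is determined by its $\mathcal R$-class, its $\mathcal L$-class and $eme$. Moreover $ses'=ss'$ for all $s,s'\in J$.

If $m,m'$ lie $\mathcal J$-above or in $J$, then $em$ and $m'e$ belong to $J$, so $emm'e=(eme)(em'e)$. Thus $m\mapsto eme$ is a morphism from the submonoid of these elements into $G_e$. Since $G_e$ embeds in $H$ and $u\sim v$, we get $e\theta(u)e=e\theta(v)e$. If $J$ is the class of $1$, we may take $e=1$ and we are done.

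Otherwise $n\ge1$. Let $pa$, with $a$ a letter, be the shortest prefix of $u$ whose image lies in $J$. Set $B=\mathrm{ct}(p)$. Fact 3 gives $a\notin B$, so $p=L_B(u)$. The letter $a$ occurs in $L_{B\cup\{a\}}(u)$, hence in $L_{B\cup\{a\}}(v)$. So $p'=L_B(v)$ is followed by $a$ in $v$.

The class of $\theta(p)$ lies strictly above $J$, and the induction hypothesis gives $\theta(p)=\theta(p')$. Hence
$$\theta(u)\mathrel{\mathcal R}\theta(pa)=\theta(p'a)\mathrel{\mathcal R}\theta(v).$$
The argument for $\mathcal L$ is symmetric. This proves the claim, and $n=|M|$ gives (S2).

**Property (S3).** We first prove a lifting statement, together with its mirror image.

> *If $\alpha(u)\equiv^L_dy$, then some $u'\equiv^L_du$ satisfies $\alpha(u')\equiv y$.*

We use induction on $d$ and, for fixed $d$, on the size of $D=\mathrm{ct}(y)$. The case $D=\emptyset$ is trivial.

For $d=0$, let $\iota$ send each letter of $D$ to a preimage in $\mathrm{ct}(u)$, and set $u'=\iota(y)^ku\,\iota(y)^k$. As $H$ is a group, $u'\sim u$. Also $\alpha(u')=y^k\alpha(u)y^k\equiv y$ by Lemma 9(2).

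For $d\ge1$, write $u=u_0au_1$, where $\alpha(u_0a)$ is the shortest prefix of $\alpha(u)$ with content $D$. Set $B=D\setminus\{\alpha(a)\}$ and $y_0=L_B(y)$. Then $y$ starts with $y_0\alpha(a)$. Since $L_{B'}L_B=L_{B\cap B'}$, we have $\alpha(u_0)\equiv^L_dy_0$.

The inner induction gives $u_0'\equiv^L_du_0$ with $\alpha(u_0')\equiv y_0$. Since $\alpha(u)\equiv^R_{d-1}y$, the outer induction gives $\check u\equiv^R_{d-1}u$ with $\alpha(\check u)\equiv y$. Put
$$\hat u=u_0'au_1,\qquad u'=\hat u\,\check u^k,$$
and note that $\hat u\equiv^L_du$.

If $B'\not\supseteq\mathrm{ct}(u)$, then $L_{B'}(u')=L_{B'}(\hat u)\equiv^R_{d-1}L_{B'}(u)$. Otherwise $L_{B'}(u')=u'\equiv^R_{d-1}u^{k+1}\equiv u=L_{B'}(u)$. Hence $u'\equiv^L_du$.

Furthermore, $\alpha(u')\equiv y_0\alpha(a)\alpha(u_1)y^k$. This word is $\sim$-equivalent to $y$, because $\alpha(u')\sim\alpha(u)\sim y$. It shares with $y$ the prefix $y_0\alpha(a)$ and the suffix $y$. Lemma 9(2) gives $\alpha(u')\equiv y$, which proves the lifting statement.

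To obtain (S3), apply it with $y=\beta(v)$, and then apply Proposition 10. This suffices because $\equiv$ refines $\equiv^L_d$. ∎

## C Proof of Lemma 14

Suppose that we have canonical codes for $\sim$. Let $a_1,\dots,a_j$ be the letters of $x$ in order of first occurrence, and set $p_i(x)=L_{\{a_1,\dots,a_i\}}(x)$. The code of $x$ for $\equiv^L_{d+1}$ consists of the list $a_1,\dots,a_j$ and the codes for $\equiv^R_d$ of $p_0(x),\dots,p_j(x)$. Codes for $\equiv^R_{d+1}$ are defined symmetrically.

Every $L_B(x)$ is one of the $p_i(x)$, and the list determines which one. Conversely, the contents of the words $L_B(x)$ determine the list. So two words have the same code exactly when they are equivalent. A code of depth $d$ consists of $O((r+1)^d)$ lists and $\sim$-codes.

For a product $xy$, the relevant prefixes are:

- $p_0(x),\dots,p_{j-1}(x)$;
- the words $xp_i(y)$ for which the next letter of $y$ is not in $\mathrm{ct}(x)$;
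- the word $xy$ itself.

Since $x=p_j(x)$, their codes can be computed recursively from those of $x$ and $y$.

For $H=M$, the $\sim$-code consists of the content and the table of the function $M^X\to M$ induced by the word. Products are computed entry by entry. Taking $d=2r$ gives the first bound.

Now let $M$ be fixed and mild. Put $t=|M|+1$, and let $q$ be the product of the primes at most $t$. Let $H$ be the group of upper unitriangular $t\times t$ matrices over $\mathbb Z/q\mathbb Z$. It is the product of the unitriangular groups over the fields $\mathbb F_p$, for $p$ dividing $q$.

A $p$-group of order at most $t$ embeds in $\mathrm{GL}_t(\mathbb F_p)$, and hence, by Sylow's theorem, in its unitriangular subgroup. A finite nilpotent group is the product of its Sylow subgroups. So all subgroups of $M$ embed in $H$, and Proposition 11 applies.

Let $\binom xs$ count the occurrences of $s$ as a scattered subword of $x$. As in [16], two words agree under all morphisms into $H$ exactly when these counts agree modulo $q$ for all $|s|<t$. Indeed, if $\theta(a)=\mathrm{Id}+N_a$ for each letter $a$, then
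$$\theta(x)=\sum_{|s|<t}\binom xsN_{s[1]}\cdots N_{s[|s|]}.$$
Conversely, choosing $N_a=\sum_{i:s[i]=a}E_{i,i+1}$, where the $E_{i,j}$ are the matrix units, places $\binom xs$ in entry $(1,|s|+1)$.

We can therefore use the content and these $O(r^t)$ residues as the $\sim$-code. Products are given by $\binom{xy}{s}=\sum_{s=s's''}\binom x{s'}\binom y{s''}$. The depth $2|M|$ is constant, so the codes have polynomial size. ∎

## D Proof of Lemma 18

We find a subgroup of $M$ with identity $e$, and an element $c\ne e$ in it, for which the statement holds when $A$ is a singleton $\{b\}$. Concatenating these programs for $b\in A$, together with the instruction $(1,e,e)$, then handles any $A$.

Suppose that $M$ is not orthodox. By Fact 3, some normalised matrix has an entry $P_{\lambda i}\ne1$. Set $e=(1,1,1)$, $s=(1,1,\lambda)$ and $s'=(i,1,1)$. Then $c=ss'$ lies in the group of $e$ and differs from $e$, whereas $ses'=e$. The program first yields $s$. For each $j$, it then yields $1_M$ if $a_j=b_j$, and $e$ otherwise. It ends with $s'$. The product is $c$ if $a=b$, and $e$ otherwise.

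Suppose instead that $M$ has a non-nilpotent subgroup $G$, with identity $e$. Zorn's theorem [17] states that a finite group is nilpotent if, for all $g$ and $h$, the iterated commutator $[\dots[[h,g],g],\dots,g]$ is eventually trivial. Hence, for some $g\in G$, the map $h\mapsto[h,g]$ has a periodic point $c\ne e$. Let $p$ be its period.

Programs with entries in $G$ are closed under products and inverses, and thus under commutators. For $j\le n$, let $Y_j$ yield $g$ if $a_j=b_j$, and $e$ otherwise. For $n<j\le pn$, let $Y_j$ always yield $g$. The program $[\dots[[c,Y_1],Y_2],\dots,Y_{pn}]$ yields $c$ if $a=b$, and $e$ otherwise. ∎

## E Proof of Proposition 19

Let $M\in\mathbf V$ be completely regular and not mild, and take $c,e$ from Lemma 18. We reduce from survival of $w\in\Gamma^n$ in width $2^n$.

**The objective.** Let $\Theta=\{0,1\}\cup(\Gamma\times\Gamma\times\{0,1\})$. The extra component of an outcome is an element of $M^{\{0,1\}\times\Gamma}$, whose coordinates we call *tracks*. A column belongs to $W$ if it satisfies three conditions.

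1. The base condition holds.
2. Only finitely many extra components differ from the identity.
3. If the letter is $(\gamma,\gamma',\pi)$, the product of the extra components is as follows. On track $(\pi,g)$, it is $c$ if $g=\gamma'$ and $e$ otherwise. On track $(1-\pi,g)$, it is $c$ if $g=\gamma$ and $e$ otherwise.

This objective is independent of $w$. It is recognised by $2^C\times M^{\{0,1\}\times\Gamma}$, which belongs to $\mathbf V$.

**The checkers.** A *cell* is an $n$-bit address, least significant bit first, followed by a *data letter* $(\gamma,\gamma',\pi)$. The checkers enforce the following properties.

- The word is a sequence of cells whose addresses count from $0$ modulo $2^n$. This divides it into *lines* $0,1,2,\dots$ of $2^n$ cells each.
- On line $t$, we have $\pi=t\bmod2$.
- The $\gamma$-components of line $0$ spell $K_0$.
- On each line, the $\gamma'$-components are obtained from the $\gamma$-components by the rule $F$.

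For each $j\le n$, one automaton checks that bit $j$ is initially $0$ and flips exactly when all lower bits are $1$. One more automaton checks the remaining properties, detecting the end of a line by the address $1^n$. All have polynomial size.

**The comparators.** A *comparator* spells an arbitrary sequence of cells. It chooses $g\in\Gamma$, an instruction $(j,m_0,m_1)$, and an index $t\ge-1$. It is active on lines $t$ and $t+1$, or on line $0$ alone if $t=-1$. At the data letter of a cell of address $a$ in these lines, it outputs $m_{a_j}$ on track $(t\bmod2,g)$. All its other outputs are identities.

The index $t$ is not stored. The comparator decides nondeterministically, at the start of a line, when to become active, and it may never do so. It remembers only its instruction, its track, its position within a cell, and a constant number of bits. So the labelled automaton has polynomial size.

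**If $w$ survives, there is a winning strategy.** Let all moves spell the word whose cell $a$ on line $t$ carries $(K_t[a],K_{t+1}[a],t\bmod2)$. Play the checkers first. Then, for $t=-1,0,1,\dots$ and each $g\in\Gamma$, take a program that yields $c$ if $K_{t+1}[a]=g$, and $e$ otherwise. Play its instructions in order, as comparators with parameters $t$ and $g$.

Line $t$ is affected only by the finitely many comparators of indices $t-1$ and $t$. These two indices use disjoint tracks, and they produce the required products. So every column is in $W$.

**If there is a winning strategy, $w$ survives.** By (∗), all moves spell one word allowed by the checkers. Fix $t\ge0$, an address $a$ and $g\in\Gamma$. Consider track $(t\bmod2,g)$ at the data letters of address $a$ on lines $t$ and $t+1$.

Only comparators of index $t$ can affect this track at either position, and each of them outputs the same element at both. The two products are therefore equal. Since $c\ne e$ and $g$ is arbitrary, condition 3 shows that $\gamma'$ on line $t$ equals $\gamma$ on line $t+1$ at address $a$.

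By induction on $t$, the $\gamma$-components of line $t$ spell $K_t$. Hence all the $K_t$ are defined. ∎
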